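# Feasible ℓ₁-Regularized Generalized Least Squares without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sparse high-dimensional regression with serially dependent errors. The existing error bound for the feasible GLS-LASSO requires stationary AR($q$) errors, and a sample size that grows with their variance and with the square of the sparsity $s$. We first show that the usual three-step estimator does break down as the errors become persistent. We then study an iterated estimator that alternates between two convex programs. Its error bound holds for every error sequence independent of the design, and is governed by the best whitening filter in hindsight. For AR($q$) errors with arbitrary roots and initial values, and $q\lesssim s\log(p/s)$, it attains the oracle GLS rate from order $qs\log(p/s)$ samples. In the Gaussian setting it attains the exact minimax constant when $qs\log(p/s)=o(n)$. No estimator does so uniformly under a weaker condition, even if the autoregressive parameters are known.

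**Keywords:** Sparse Regression, Feasible GLS, Unit Roots, Persistence, Minimax Estimation

## 1 Introduction

Sparse regressions fitted to time series rarely have independent errors. Consider the model

$$y=X\beta+e, \tag{1}$$

where $X$ is a random $n\times p$ matrix and $\beta$ has at most $s$ non-zero entries. For a positive semi-definite weight matrix $W$, define the weighted LASSO

$$\hat\beta(W,\lambda)\in\arg\min_{b\in\mathbb R^p}\Big[\frac1{2n}(y-Xb)^\top W(y-Xb)+\lambda\|b\|_1\Big]. \tag{2}$$

The ordinary LASSO has $W=I_n$. Suppose the errors follow the autoregression

$$e_t=\phi_1e_{t-1}+\dots+\phi_qe_{t-q}+u_t . \tag{3}$$

Generalized least squares (GLS) then takes $W=R^\top R$, where $R$ applies the whitening filter $\pi=(1,-\phi_1,\dots,-\phi_q)$. A feasible version (FGLS) has to learn the weights from the data.

Nobari and Gibberd [11] analyze a three-step FGLS estimator $\bar\beta$. It runs a LASSO, fits (3) to the residuals by least squares, and solves (2) with the fitted filter. Their main result concerns stationary errors whose innovations have variance $\sigma_u^2$ and sub-Gaussian norm $K_u$. Write $v^2=\mathrm{Var}[e_t]/\sigma_u^2$ and suppress the design constants. The result states that

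$$n\gtrsim q^4v^2s\max(1,\|\phi\|_\infty^2s)\log p\quad\Longrightarrow\quad\|\bar\beta-\beta\|_2\lesssim K_u\Big(1+q^2v^2\sqrt{\tfrac{\log p}{n}}\Big)\sqrt{\frac{s\log p}{n}} \tag{4}$$

with high probability. For $q>2$ the argument assumes a conjectured matrix inequality. Both parts of (4) deteriorate as $v$ grows, which is when whitening has the most to offer.

Chronopoulos et al. [3] study the same estimator under more general dependence; as discussed in [11], they assume a restricted eigenvalue (RE) condition on the whitened design. Bounds for $\ell_1$ methods without whitening [1, 17] depend on the strength of the dependence in the errors. For independent errors, the LASSO attains the optimal rate $\sqrt{s\log(p/s)/n}$ [2], and the exact minimax constant is known for Gaussian designs [14, 10].

In this paper we remove the dependence on persistence altogether. We construct an iterated FGLS estimator $\check\beta$ such that, for $q\le s\log(\mathrm ep/s)$,

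$$n\gtrsim qs\log(\mathrm ep/s)\quad\Longrightarrow\quad\|\check\beta-\beta\|_2\lesssim\frac{K_u}{\|\pi\|_2}\sqrt{\frac{s\log(\mathrm ep/s)}{n}} . \tag{5}$$

This holds for every $\phi\in\mathbb R^q$, including unit and explosive roots. It follows from a bound that makes no distributional assumption on $e$. For larger $q$ our sample size condition has an extra term, but remains weaker than that in (4). We also prove that neither the rate nor the sample size in (5) can be improved.

Several ingredients are borrowed. Alternating between a regression and a filter goes back to Cochrane and Orcutt [4]. Choosing weights to minimize a variance rather than to maximize a likelihood is the principle behind, for example, [19]. Our penalty combines a running scale estimate [15] with a geometrically decreasing term [18], much as in Ndaoud [10]. What is new is the analysis of the resulting iteration, which is uniform over filters and error sequences, together with the matching sample size threshold.

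Section 2 gives our assumptions and shows that the three-step estimator cannot satisfy (5). Section 3 introduces the iterated estimator and its error bound. Section 4 treats optimality, and Section 5 discusses what remains open. All proofs are in the Appendix, and none uses a result of [11].

### Notation

Let $\mathcal S=\mathrm{supp}(\beta)$, with complement $\mathcal S^\perp$, and assume $1\le s\le p$ and $q\ge1$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $P_V$ for the orthogonal projection onto $V$. The sub-Gaussian norm is $\|z\|_{\psi_2}=\inf\{x>0:\mathbb E\exp(z^2/x^2)\le2\}$. On $\mathbb R^p$ we use the norm

$$N(b):=\|b\|_2+\|b\|_1/\sqrt s .$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 The Three-Step Estimator with Persistent Errors

### 2.1 Design Assumptions

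**Assumption 2.1 (Sub-Gaussian Design).** The error $e$ is independent of $X$, and there are $0<\kappa\le K$ such that:

(i) For each $2s$-sparse unit vector $b$, the vector $Xb$ has the law of $B\xi$. Here $B$ is deterministic with $\|B\|_2\le K$, and $\xi$ has independent centered entries with $\|\xi_i\|_{\psi_2}\le1$. Both may depend on $b$.

(ii) $\mathrm{Cov}(Xb)\succeq\kappa^2\|b\|_2^2I_n$ whenever $\|b\|_1\le9\sqrt s\|b\|_2$.

Part (i) holds with $B=KI_n$ for independent centered sub-Gaussian rows, and (ii) is then an RE condition on their covariance. Serial dependence in the design is also allowed. For example, both parts hold if the rows form a centered stationary Gaussian process whose spectral density has eigenvalues bounded away from zero and infinity.

To cover the RE condition of [11], we also treat a weaker form of (ii):

(ii′) The same covariance bound holds whenever $\|b_{\mathcal S^\perp}\|_1\le3\|b_{\mathcal S}\|_1$.

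### 2.2 The AR(1) Example

One might hope that the dependence on $v$ in (4) is an artifact of the proof. To see that it is not, fix $n,p\ge4$, and let $g_0$, the $u_t$ and the entries of $X$ be independent standard Gaussians. For $\phi\in(0,1)$ we have $v=(1-\phi^2)^{-1/2}$, and we generate stationary errors by $e_1=vg_0$ and $e_t=\phi e_{t-1}+u_t$.

As in [11], take a first-stage penalty $v\lambda_0$, with $\lambda_0>0$ not depending on $\phi$. The fitted whitening matrix is given by $(\hat Rz)_t=z_t-\hat\phi z_{t-1}$ for $t\ge2$, and $(\hat Rz)_1=\hat cz_1$ with any $\hat c\in[0,1]$.

**Proposition 2.1 (Breakdown of the Three-Step Estimator).** *Let $\mathcal S=\{1,2,3,4\}$ and $\beta=v\gamma\mathbf 1_{\mathcal S}$, with $\gamma>0$. Almost surely on the event $\mathcal E=\{\|X^\top(\gamma X\mathbf 1_{\mathcal S}+g_0\mathbf 1)\|_\infty<n\lambda_0\}$, and for every choice of the second-stage penalty,*

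$$\liminf_{\phi\uparrow1}\ v^{-1}\|\bar\beta-\beta\|_2>0 .$$

As $\gamma\to0$, the probability of $\mathcal E$ tends to $P[|g_0|\max_{j\le p}|Z_j|<\sqrt n\lambda_0]$, where the $Z_j$ are further independent standard Gaussians. With the choice $\lambda_0\asymp\sqrt{\tau\log p/n}$ of [11], this is close to one for a large constant $\tau$. At any fixed sample size, therefore, $\bar\beta$ admits no high-probability error bound free of $v$. The estimator itself has to change.

## 3 Iterated Regularized Generalized Least Squares

### 3.1 A Convex Class of Weights

For a filter $a=(a_0,\dots,a_q)$, let $F_a$ be the $(n+q)\times n$ convolution matrix

$$(F_az)_t=\sum_{j=0}^qa_jz_{t-j},\qquad z_t:=0\ \text{ for }t\notin\{1,\dots,n\}.$$

Let $R_a$ consist of rows $q+1,\dots,n$ of $F_a$. Under (3), we have $R_\pi e=(u_{q+1},\dots,u_n)^\top$ whatever the initial values.

Define the peak ratio of a filter by

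$$M_a:=\max_\omega\Big|\sum_ja_j\mathrm e^{ij\omega}\Big|^2\Big/\|a\|_2^2 .$$

Parseval's identity gives $\|F_a\|_2^2\le M_a\|a\|_2^2$. By Cauchy–Schwarz, $M_a$ is at most the number of non-zero entries of $a$, and hence at most $q+1$.

The matrices $W(aa^\top):=R_a^\top R_a$ and $T(aa^\top):=F_a^\top F_a$ are linear in $aa^\top$, so both maps extend linearly to symmetric matrices $Q$. For $1\le M\le q+1$, set

$$\mathcal W_M:=\{W(Q):\ Q\succeq0,\ \mathrm{tr}\,Q=1,\ \|T(Q)\|_2\le M\}.$$

This set is non-empty, compact and convex. It contains $R_a^\top R_a$ for every unit vector $a$ with $M_a\le M$. With the default choice $M=q+1$, the last constraint holds automatically.

The score of (2) at $\beta$ is proportional to $X^\top We$, whose size is determined by $\|We\|_2$. We therefore measure the noise level by

$$\sigma_M(e):=\min_{W\in\mathcal W_M}n^{-1/2}\|We\|_2 .$$

Throughout, we fix a number $\ell\ge\log(\mathrm ep/s)$ and write

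$$d:=s\ell,\qquad\delta:=(1+q/d)\sqrt{Md/n}.$$

Eigenvalue bounds for one fixed transformation of a random design appear in [7, 11]. Our weights depend on the data, so we need bounds that hold over the whole class.

**Lemma 3.1 (Uniform Bounds for Weighted Designs).** *Let Assumption 2.1(i) hold, let $\delta\le1$, and fix $e$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2\exp(-d)$, for all $W,W'\in\mathcal W_M$ and $b\in\mathbb R^p$,*

$$|b^\top X^\top(W-W')e|\le C_0K\sqrt{d+q}\,\|(W-W')e\|_2\,N(b), \tag{6}$$

$$\|WXb\|_2\le C_0K\sqrt{Mn}\,N(b). \tag{7}$$

*On the same event, every $b$ with $\mathrm{Cov}(Xb)\succeq\kappa^2\|b\|_2^2I_n$ satisfies*

$$\frac1n\min\big\{b^\top X^\top WXb,\ \|Xb+e\|_2^2\big\}\ge\kappa^2\|b\|_2^2-C_0K^2\delta N(b)^2 . \tag{8}$$

### 3.2 Iterated Feasible GLS-LASSO

Choose a penalty level $\nu=AK\sqrt\ell$. Put $\beta^{(0)}=0$ and $\mu_k=2^{-k}K\|y\|_2/\sqrt n$. For $k=1,2,\dots$, compute

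$$
\begin{aligned}
W_k&\in\arg\min_{W\in\mathcal W_M}\|W(y-X\beta^{(k-1)})\|_2,\\
\lambda_k&=\frac\nu n\|W_k(y-X\beta^{(k-1)})\|_2+\mu_k,\\
\beta^{(k)}&=\hat\beta(W_k,\lambda_k).
\end{aligned}
$$

The estimator $\check\beta$ is the first iterate for which $\mu_k\le\lambda_k/n$. If there is none, it is the limit of the iterates. We set $\check\beta=0$ if $y=0$ or if this limit is needed and does not exist.

Each round solves one semidefinite program in a $(q+1)\times(q+1)$ matrix variable and one LASSO. Neither $\sigma_u$ nor $v$ is an input. With $\ell=\log(\mathrm ep)$, neither is $s$. Our main result is the following.

**Proposition 3.1 (FGLS Error Bound for Arbitrary Errors).** *There are absolute constants $A_0,C_1$ with the following property. Let Assumption 2.1 hold, let $A\ge A_0$, and suppose*

$$n\ge C_1A^2(K/\kappa)^4\,Md\,(1+q/d)^2 . \tag{9}$$

*Then, conditionally on any value of $e$, with probability at least $1-3\exp(-d)$,*

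$$\|\check\beta-\beta\|_2\le\frac{4AK}{\kappa^2}\,\sigma_M(e)\sqrt{\frac{s\ell}{n}},\qquad\|\check\beta-\beta\|_1\le9\sqrt s\,\|\check\beta-\beta\|_2 . \tag{10}$$

*On this event, if $\sigma_M(e)>0$, the procedure stops within $\max\{1,\lceil\log_2(4n\|y\|_2/\sigma_M(e))\rceil\}$ rounds.*

*If (ii) is weakened to (ii′), the same conclusions hold with probability at least $1-4\exp(-\ell)$, provided $\ell\ge\log(\mathrm ep)$ and $q/d$ is replaced by $q/\ell$ in (9).*

The size of the unfiltered errors thus enters only through the number of rounds, and only logarithmically. For autoregressive errors, we bound $\sigma_M(e)$ by inserting the true filter.

**Corollary 3.1 (AR($q$) Errors with Arbitrary Roots).** *In the setting of Proposition 3.1, let (3) hold for $q<t\le n$, with any $\phi\in\mathbb R^q$ and any $e_1,\dots,e_q$. Let $M\ge M_\pi$, for instance $M=q+1$. Suppose the $u_t$ are independent and centered, with variance at most $\sigma_u^2$ and $\|u_t\|_{\psi_2}\le K_u$. Then, outside a further event of probability $2\exp(-d)$,*

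$$\sigma_M^2(e)\le\frac{\sigma_u^2+CK_u^2\delta}{\|\pi\|_2^2},\qquad\|\check\beta-\beta\|_2\le\frac{CAK}{\kappa^2}\,\frac{K_u}{\|\pi\|_2}\sqrt{\frac{s\ell}n}. \tag{11}$$

*If the $u_t$ are only centered and uncorrelated, with variance at most $\sigma_u^2$, then $\mathbb E\,\sigma_M^2(e)\le\sigma_u^2/\|\pi\|_2^2$.*

Taking $\ell=\log(\mathrm ep/s)$ gives (5). For a comparison with (4) under the RE condition of [11], take (ii′), $M=q+1$ and $\ell\asymp\log p$. The required sample size is then of order $qs\log p$ when $q\lesssim\log p$, and never exceeds order $q^3s\log p$. The factor $v^2$ and the second power of $s$ are gone. In the error bound, the inflation factor of (4) is replaced by $1/\|\pi\|_2\le1$.

Proposition 3.1 also applies outside the autoregressive model. Suppose a polynomial trend and sinusoids of unknown frequency are added to AR errors. Some filter $\psi$ annihilates these terms. If $M=q+1$ and $q$ is at least the order of the convolution $\psi*\pi$, inserting this filter bounds $\sigma_M(e)$ independently of their amplitudes.

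## 4 Optimality Results

In this section $X$ has independent $\mathcal N(0,1)$ entries, so we may take $\kappa=1$ and $K=2$. Limits are along sequences of problems with $p/s\to\infty$, and all other parameters may vary. We set $\ell=\log(\mathrm ep/s)$ and $d_0=s\log(p/s)$.

### 4.1 The Exact Constant

**Proposition 4.1 (Sharp Upper Bound).** *Suppose $\delta\to0$. Let $\epsilon=\max(\delta,1/\ell)^{1/4}$ and $\nu=(1-\epsilon)^{-1}\sqrt{2\log(p/s)}$. Then, uniformly over $e\in\mathbb R^n$ and $s$-sparse $\beta$, with probability tending to one,*

$$\|\check\beta-\beta\|_2^2\le(1+o(1))\,\frac{2\sigma_M^2(e)\,s\log(p/s)}{n}.$$

Now let (3) hold for $t\ge1$ with independent $\mathcal N(0,\sigma_u^2)$ innovations. The pre-sample values $e_0,\dots,e_{1-q}$ may have any law independent of these innovations, such as the stationary law when it exists. Together with (11), Proposition 4.1 bounds the error by $(1+o(1))r_\phi$, where

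$$r_\phi^2:=\frac{2\sigma_u^2\,s\log(p/s)}{n\|\pi\|_2^2}.$$

### 4.2 Lower Bounds and the Sample Size Threshold

Call $r$ a *lower rate* if, for every fixed $\alpha<1$,

$$\inf_{\tilde\beta}\ \sup_{\|\beta\|_0\le s}P\big[\|\tilde\beta-\beta\|_2\ge\alpha r\big]\to1 .$$

The infimum is over all estimators, which may use $\phi$, $\sigma_u$ and the pre-sample values.

**Proposition 4.2 (Lower Bounds).**

*(a) For every sequence of parameters $\phi$, the quantity $r_\phi$ is a lower rate.*

*(b) Let $M\le\min(q+1,n/2)$ be a positive integer and put $H=Md_0/n$. There is a stationary AR($q$) model with $M_\pi\le M$ for which $\sqrt H\,r_\phi/12$ is a lower rate. If $\liminf H>0$, then $(1+\zeta)r_\phi$ is also a lower rate for this model, for some fixed $\zeta>0$.*

Part (b) uses a filter whose energy is concentrated in a frequency band of width about $1/M$. Most of the information about $\beta$ then lies in about $n/M$ directions, which are too few once $n/M\ll d_0$. Combining the upper and lower bounds locates the threshold.

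**Corollary 4.1 (Sample Size Threshold).** *Let $q=O(d_0)$, and let $M$ be as in Proposition 4.2(b). There exists an estimator $\tilde\beta$ with*

$$\sup_{\phi:\,M_\pi\le M}\ \sup_{\|\beta\|_0\le s}P\big[\|\tilde\beta-\beta\|_2>Lr_\phi\big]\to0 \tag{12}$$

*for every $L>1$ if and only if $Ms\log(p/s)/n\to0$. In that case $\check\beta$ is such an estimator.*

*Moreover, (12) is attainable for some finite $L$ if $Md_0/n$ stays below a small constant depending on $\sup q/d_0$. It is attainable for no finite $L$ if $Md_0/n$ is unbounded. All these statements remain true if $\phi$ is known, or is restricted to be stationary.*

For $M=q+1$, the supremum in (12) runs over all of $\mathbb R^q$, and the threshold is $n\asymp qs\log(p/s)$.

## 5 Discussion

We draw three conclusions. First, the sensitivity to persistence in (4) belongs to the three-step estimator and not to the estimation problem. A single fit of the filter inherits an error from the unwhitened first stage, and iteration removes it.

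Second, the FGLS guarantee needs no model for the errors. The randomness of the design suffices to compete with the best weights in $\mathcal W_M$ for the realized error sequence.

Third, in the Gaussian autoregressive setting of Corollary 4.1, not knowing $\phi$ changes neither the minimax constant nor the order of the sample size needed to attain it.

Some questions remain open. When $q\gg s\log(p/s)$, condition (9) exceeds our lower bound by the factor $(1+q/d)^2$, and we do not know the true threshold. The tuning in Proposition 4.1 uses $s$, which a sorted-$\ell_1$ penalty [2, 14] might avoid. Finally, our arguments require the design to be independent of the errors, and so exclude lagged responses as regressors.

## 6 Appendix

We use three standard facts. Let $\xi$ have independent centered entries with $\|\xi_i\|_{\psi_2}\le1$.

- For fixed $w$, we have $\|w^\top\xi\|_{\psi_2}\le C\|w\|_2$ [16, Section 2.6].
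- (Hanson–Wright [13].) For a fixed matrix $G$ and $x>0$, with probability at least $1-2\exp(-x)$,
$$|\xi^\top G\xi-\mathbb E\xi^\top G\xi|\le C(\|G\|_F\sqrt x+\|G\|_2x).$$
- The unit sphere of an $m$-dimensional normed space has an $\alpha$-net of size at most $(1+2/\alpha)^m$. The supremum of the absolute value of a linear form is at most twice its maximum over a $1/2$-net. On Euclidean spheres, the same holds for bilinear and quadratic forms with $1/4$-nets [16, Chapter 4].

### 6.1 Proof of Proposition 2.1

As $\phi\uparrow1$, we have $e/v\to g_0\mathbf 1$ and $y/v\to y^0:=\gamma X\mathbf 1_{\mathcal S}+g_0\mathbf 1$. On $\mathcal E$ the first-stage LASSO is therefore eventually zero, and

$$\hat\phi\to\phi^0:=\sum_{t\ge2}y^0_{t-1}y^0_t\Big/\sum_{t\ge2}(y^0_{t-1})^2 .$$

Since $y^0$ has a density, $\phi^0\ne1$ almost surely.

Let $U\subset\mathbb R^n$ be the three-dimensional space of vectors that are constant on coordinates $2,\dots,n-1$. Consider the map sending $w\in U$ to the projection of $X_{\mathcal S}^\top w\in\mathbb R^4$ orthogonal to $\mathbf 1_4$. In orthonormal bases it is a $3\times3$ standard Gaussian matrix, so it is almost surely injective.

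Suppose $(\bar\beta-\beta)/v\to0$ along a sequence $\phi\uparrow1$. Pass to a subsequence along which $\hat c$ converges, so that $\hat R\to R^0$. Eventually all entries of $\bar\beta_{\mathcal S}$ are positive, and the optimality conditions give

$$X_{\mathcal S}^\top\hat R^\top\hat R\,\{e-X(\bar\beta-\beta)\}/v\in\mathrm{span}(\mathbf 1_4).$$

In the limit, $X_{\mathcal S}^\top w\in\mathrm{span}(\mathbf 1_4)$ for $w=g_0(R^0)^\top R^0\mathbf 1$. But coordinates $2,\dots,n-1$ of $w$ all equal $g_0(1-\phi^0)^2\ne0$. This contradicts injectivity. ∎

### 6.2 Proof of Lemma 3.1

Split any $b$ into blocks $b_1,b_2,\dots$ of $s$ entries, in decreasing order of magnitude. Since $\|b_{i+1}\|_2\le\|b_i\|_1/\sqrt s$, we have

$$\sum_i\|b_i\|_2\le N(b). \tag{13}$$

The $2s$-sparse vectors are covered by at most $\binom ps^2\le\exp(2d)$ coordinate subspaces of dimension at most $2s$. Taking a $1/4$-net of each unit sphere gives at most $\exp(Cd)$ points in total. Note also that $M(d+q)/n\le\delta^2\le\delta$, and that $\delta\le1$ implies $n\ge4q$.

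*Linear forms.* Let $V\subset\mathbb R^n$ be a fixed subspace. For a unit vector $h\in V$ and a $2s$-sparse unit vector $b$, we have $\|h^\top Xb\|_{\psi_2}\le CK$. A union bound over nets for $h$ and $b$ shows that, with probability at least $1-\exp(-d)$,

$$\|P_VXb\|_2\le CK\sqrt{d+\dim V}\quad\text{for all $2s$-sparse unit vectors }b. \tag{14}$$

If $\ell\ge\log(\mathrm ep)$, the same argument applied to the $p$ columns gives, with probability at least $1-\exp(-\ell)$,

$$\max_j\|P_VX_{\cdot j}\|_2\le CK\sqrt{\ell+\dim V}. \tag{15}$$

Let $\mathcal T$ be the $(q+1)$-dimensional space of symmetric $n\times n$ Toeplitz matrices that vanish beyond lag $q$. Let $J$ consist of the first $q$ and the last $q$ time indices.

Take $Q$ as in the definition of $\mathcal W_M$, and write $W=W(Q)$ and $T=T(Q)$. Then

$$T\in\mathcal T,\qquad\mathrm{tr}\,T=n,\qquad0\preceq W\preceq T\preceq MI_n,$$

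and $T-W$ is supported on $J\times J$. Indeed, $T\preceq MI_n$ holds by definition. The other claims hold for $Q=aa^\top$, because the rows deleted from $F_a$ involve only coordinates in $J$. They extend to general $Q$ by the spectral decomposition.

Now take $V=\{Te:T\in\mathcal T\}+\mathbb R^J$. This space has dimension at most $3q+1$, and it contains $e$ and every $We$. By (13) and (14),

$$\|P_VXb\|_2\le CK\sqrt{d+q}\,N(b)\quad\text{for all }b. \tag{16}$$

This proves (6).

*Quadratic forms.* Equip $\mathcal T$ with the norm $\|T\|_*=\max(\|T\|_F/\sqrt{Mn},\|T\|_2/M)$. Its unit ball contains $I_n$. It also contains each $T(Q)$ above, since $\|T\|_F^2\le\|T\|_2\,\mathrm{tr}\,T$ for $T\succeq0$.

Put $G_T=X^\top TX-\mathbb E[X^\top TX]$. Fix $T$ in the unit ball and a $2s$-sparse unit vector $b$. Hanson–Wright, applied to $B^\top TB$, gives

$$|b^\top G_Tb|\le CK^2(\sqrt{Mnx}+Mx)$$

with probability at least $1-2\exp(-x)$.

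Take $x=C(d+q)$, and a union bound over the nets for $b$ and a $1/2$-net for $T$. With probability at least $1-\exp(-d)$, every principal submatrix of $G_T$ of size at most $2s$ then has operator norm at most $CK^2n\delta$, for all $T$ in the unit ball. By (13),

$$|b^\top G_Tb|\le CK^2n\delta N(b)^2\quad\text{for all }b\text{ and all }\|T\|_*\le1. \tag{17}$$

*Conclusion.* Write $z=Xb$. If $b$ is an $s$-sparse unit vector, then $\mathrm{Cov}(z)\preceq K^2I_n$, so (17) gives

$$\|Wz\|_2^2\le Mz^\top Tz\le CK^2Mn .$$

With (13), this proves (7).

For general $b$, the support property of $T-W$ and the fact that $e\in V$ give

$$z^\top Wz\ge z^\top Tz-M\|P_Vz\|_2^2,\qquad\|z+e\|_2^2\ge\|z\|_2^2-\|P_Vz\|_2^2 .$$

Under the covariance bound, both $\mathbb Ez^\top Tz$ and $\mathbb E\|z\|_2^2$ are at least $n\kappa^2\|b\|_2^2$. Applying (16) and (17) proves (8). ∎

### 6.3 Proofs of Proposition 3.1 and Corollary 3.1

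Condition on $e$ and write $\sigma=\sigma_M(e)$. Fix a minimizer $W_*$ that depends only on $e$. Write $W_*e=\sqrt n\,\sigma w_*$ with $w_*$ a unit vector, and put

$$g=X^\top w_*,\qquad\Delta_k=\beta^{(k)}-\beta,\qquad\Lambda_k=\nu\sigma/\sqrt n+\mu_k .$$

The core of the argument is deterministic.

**Lemma 6.1 (Contraction).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1/2$, $A\ge1/2$ and $A(K/\kappa)^2\delta\le c_0\epsilon^3$. Assume (6) and (7), and assume (8) for all $b$ with $N(b)\le5\|b\|_2/\epsilon$. Assume also that*

$$g^\top b\le\nu\big\{\epsilon\sqrt s\|b\|_2+(1-\epsilon)\|b_{\mathcal S^\perp}\|_1\big\}\quad\text{for all }b. \tag{18}$$

*Then the bound on the number of rounds in Proposition 3.1 holds, and*

$$N(\check\beta-\beta)\le\frac5\epsilon\|\check\beta-\beta\|_2,\qquad\|\check\beta-\beta\|_2\le\frac{1+2\epsilon}{1-2/n}\,\frac{\nu\sigma}{\kappa^2}\sqrt{\frac sn}.$$

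*Proof.* We show by induction that

$$N(\Delta_k)\le\frac{10\sqrt s\,\Lambda_k}{\epsilon\kappa^2}. \tag{19}$$

Since $N(\beta)\le2\|\beta\|_2$, inequality (8) gives $\|y\|_2^2\ge n\kappa^2\|\beta\|_2^2/4$ for small $c_0$. As $\kappa\le K$, it follows that $N(\Delta_0)\le4\mu_0/\kappa^2$, which implies (19) for $k=0$. If $y=0$, then $\beta=0=\check\beta$, so we may assume $y\ne0$.

Suppose (19) holds at $k-1$. Write $\Lambda=\Lambda_k>0$ and $\Delta=\Delta_k$, and note that $\Lambda_{k-1}\le2\Lambda$.

*Bounding the penalty.* Put

$$\eta=n^{-1/2}\max_{W\in\mathcal W_M}\|WX\Delta_{k-1}\|_2,\qquad\theta=\frac{\nu\eta}{\sqrt n\,\Lambda}.$$

By (7) and the induction hypothesis,

$$\theta\le\frac{20C_0AK^2}{\epsilon\kappa^2}\sqrt{\frac{Md}n},\qquad\text{so that}\qquad(1+q/d)\,\theta\le20C_0c_0\epsilon^2 . \tag{20}$$

The residual is $e-X\Delta_{k-1}$. Hence the criterion minimized by $W_k$ differs from $\|We\|_2$ by at most $\sqrt n\,\eta$, uniformly in $W$. For small $c_0$, this gives

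$$|\lambda_k-\Lambda|\le\theta\Lambda\le\epsilon\Lambda/4,\qquad\|W_ke\|_2\le\sqrt n(\sigma+2\eta). \tag{21}$$

*Bounding the effect of the estimated weights.* Let $h=(W_k-W_*)e$. The vector $W_*e$ is the point of smallest norm in the convex set $\{We:W\in\mathcal W_M\}$, so $h^\top W_*e\ge0$. Using $\sigma\le\sqrt n\Lambda/\nu$ and $\theta\le1$, we obtain

$$\|h\|_2^2\le\|W_ke\|_2^2-\|W_*e\|_2^2\le4n\eta(\sigma+\eta)\le8\theta n^2\Lambda^2/\nu^2 . \tag{22}$$

By (6) and (20), for small $c_0$,

$$\frac1n|h^\top X\Delta|\le\frac{C_0}A\sqrt{8\theta(1+q/d)}\ \Lambda\sqrt s\,N(\Delta)\le\frac\epsilon4\Lambda\sqrt s\,N(\Delta). \tag{23}$$

*Bounding the LASSO error.* The optimality condition for (2) is $n^{-1}X^\top W_k(e-X\Delta)\in\lambda_k\partial\|\beta^{(k)}\|_1$. Taking the inner product with $\Delta$ gives

$$\frac1n\Delta^\top X^\top W_kX\Delta\le\frac{\sigma}{\sqrt n}g^\top\Delta+\frac1nh^\top X\Delta+\lambda_k\big(\|\Delta_{\mathcal S}\|_1-\|\Delta_{\mathcal S^\perp}\|_1\big). \tag{24}$$

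Let $x=\sqrt s\|\Delta\|_2$ and $w=\|\Delta_{\mathcal S^\perp}\|_1$, so that $\sqrt sN(\Delta)\le2x+w$. We bound the three terms in (24) by (18), (23) and (21) respectively, and find

$$0\le\frac1n\Delta^\top X^\top W_kX\Delta\le\Lambda\Big\{\Big(1+\frac{7\epsilon}4\Big)x-\frac\epsilon2w\Big\}.$$

Hence $w\le4x/\epsilon$, and so $N(\Delta)\le5\|\Delta\|_2/\epsilon$. For small $c_0$, inequality (8) now bounds the middle term from below by $(1-\epsilon/8)\kappa^2\|\Delta\|_2^2$. Since $1+7\epsilon/4\le(1+2\epsilon)(1-\epsilon/8)$, we conclude that

$$\|\Delta_k\|_2\le(1+2\epsilon)\sqrt s\,\Lambda_k/\kappa^2 . \tag{25}$$

Together with the bound on $N(\Delta)$, this proves (19) at $k$.

*Stopping.* By (21), we have $\Lambda_k/2\le\lambda_k\le2\Lambda_k$. If the procedure stops at $k$, then $\mu_k\le2\Lambda_k/n$. Thus $\Lambda_k\le(1-2/n)^{-1}\nu\sigma/\sqrt n$, and (25) gives the claim.

If $\sigma>0$, the stopping condition holds once $\mu_k\le\nu\sigma/(2n^{3/2})$. Because $\nu\ge K/2$, it suffices that $2^k\ge4n\|y\|_2/\sigma$. If the procedure never stops, then $\sigma=0$, and (25) shows that $\beta^{(k)}\to\beta$. ∎

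*Proof of Proposition 3.1.* Take $\epsilon=1/2$. For large $C_1$, condition (9), Assumption 2.1(ii) and Lemma 3.1 supply all the hypotheses of Lemma 6.1 except (18).

Apply (14) with $V=\mathrm{span}(w_*)$. With probability at least $1-\exp(-d)$, every set of at most $2s$ entries of $g$ has Euclidean norm at most $G:=CK\sqrt d$. Remove from $g$ the entries in $\mathcal S$ and the $s$ largest in magnitude outside $\mathcal S$. Any remaining entry is at most $G/\sqrt s$ in absolute value, so

$$g^\top b\le G\|b\|_2+G\|b_{\mathcal S^\perp}\|_1/\sqrt s .$$

This implies (18) when $A\ge2C$. Since $n\ge4$, Lemma 6.1 gives (10).

Under (ii′) only the treatment of (24) changes. Apply (15) to $\mathrm{span}(w_*)$ and to the space $V$ of Section 6.2. Together with Lemma 3.1, these bounds hold with probability at least $1-4\exp(-\ell)$. The first gives $\|g\|_\infty\le\nu/4$ for large $A_0$. The second, combined with (22), the first bound in (20) and the modified condition (9), gives

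$$\frac1n\|X^\top h\|_\infty\le\frac CA\sqrt{\theta(1+q/\ell)}\,\Lambda\le\frac\Lambda8 .$$

As $|\lambda_k-\Lambda|\le\Lambda/8$, the right side of (24) is at most $\Lambda(3\|\Delta_{\mathcal S}\|_1-\|\Delta_{\mathcal S^\perp}\|_1)/2$. Thus $\Delta$ lies in the cone of (ii′), as does $\beta$, and $N(\Delta)\le5\|\Delta\|_2$. Inequality (8) again yields (25), and the rest of the proof is unchanged. ∎

*Proof of Corollary 3.1.* Let $a=\pi/\|\pi\|_2$ and $u=(u_{q+1},\dots,u_n)^\top$. Since $R_a^\top R_a\in\mathcal W_M$ and $R_ae=u/\|\pi\|_2$, we have

$$n\|\pi\|_2^2\,\sigma_M^2(e)\le u^\top R_aR_a^\top u .$$

The matrix $R_aR_a^\top$ has unit diagonal, so the right side has mean at most $n\sigma_u^2$ when the $u_t$ are uncorrelated. Its operator norm is at most $M$, and its squared Frobenius norm is at most $Mn$. Hanson–Wright with $x=d$ gives the first bound in (11). The second follows from (10), since $\mathrm{Var}[u_t]\le K_u^2$. ∎

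### 6.4 Proofs for Section 4

*Proof of Proposition 4.1.* Here $A=\nu/(2\sqrt\ell)\to2^{-1/2}$, $\epsilon\to0$ and $\delta\le\epsilon^4$. Also, $\mathrm{Cov}(Xb)=\|b\|_2^2I_n$ for all $b$. By Lemmas 3.1 and 6.1, it remains to check (18).

We have $g\sim\mathcal N(0,I_p)$. Put $\nu_0=(1-\epsilon)\nu=\sqrt{2\log(p/s)}$. Define $\tilde g_j=|g_j|$ for $j\in\mathcal S$, and $\tilde g_j=(|g_j|-\nu_0)_+$ otherwise. Then

$$g^\top b\le\|\tilde g\|_2\|b\|_2+\nu_0\|b_{\mathcal S^\perp}\|_1 .$$

Since $\mathbb E(|g_j|-\nu_0)_+^2\le\exp(-\nu_0^2/2)=s/p$, we have $\mathbb E\|\tilde g\|_2^2\le2s$. By Markov's inequality, (18) fails with probability at most $2/(\epsilon\nu)^2\to0$. ∎

The lower bounds rest on a correlated-noise analogue of the impossibility theorem of Reeves, Xu and Zadik [12]. Its proof uses the block prior of sparse superposition codes [6]. It also uses a first-moment calculation under the planted law, a technique found in [5, 9].

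**Lemma 6.2 (Log-Determinant Criterion).** *Let $e\sim\mathcal N(0,\Gamma)$, with $\Gamma\succ0$ known. Suppose that, for a fixed $\chi\in(0,1/2)$,*

$$\tfrac12\log\det(I_n+r^2\Gamma^{-1})\le(1-2\chi)d_0 .$$

*Then $r$ is a lower rate.*

*Proof.* Form $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. Draw $\beta$ by placing one entry $r/\sqrt s$ uniformly and independently in each block.

Let $f_k$ be the $\mathcal N(0,\Gamma+(1-k/s)r^2I_n)$ density, and put $\Psi(\alpha)=\frac12\log\det(I_n+\alpha r^2\Gamma^{-1})$. The function $\Psi$ is concave with $\Psi(0)=0$, and $\log m\sim\log(p/s)$. Eventually, therefore,

$$I_k:=\Psi(1)-\Psi(1-k/s)\le(k/s)\Psi(1)\le(1-\chi)k\log m\quad\text{for all }k\le s.$$

The conditional density of $y$ given $X$ is $\mathcal L=m^{-s}\sum_{\beta'}f_s(y-X\beta')$, where the sum is over the support of the prior. Fix a set $\mathcal B$ of $k\ge1$ blocks, and let $\beta_{\mathcal B}$ be the part of $\beta$ in those blocks. Let $\mathcal L_{\mathcal B}$ be the contribution to $\mathcal L$ from those $\beta'$ that agree with $\beta$ on exactly the blocks in $\mathcal B$. Their posterior mass is $\mathcal L_{\mathcal B}/\mathcal L$. We set $x=\chi k\log(m)/4$ and bound this ratio in three steps.

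First, $\mathbb E[f_0(y)/\mathcal L]=1$. Hence $\mathcal L\ge\exp(-x)f_0(y)$, except with probability $\exp(-x)$.

Second, condition on $(\beta,X_{\mathcal S},e)$. For each $\beta'$ counted in $\mathcal L_{\mathcal B}$, the vector $X(\beta'-\beta_{\mathcal B})$ is $\mathcal N(0,(1-k/s)r^2I_n)$. There are at most $m^{s-k}$ such $\beta'$. By Markov's inequality,

$$\mathcal L_{\mathcal B}\le\exp(x)\,m^{-k}f_k(y-X\beta_{\mathcal B}),$$

except with probability $\exp(-x)$.

Third, consider $\iota=\log\{f_k(y-X\beta_{\mathcal B})/f_0(y)\}$. Given $\beta$, the Gaussian vectors $y-X\beta_{\mathcal B}$ and $X\beta_{\mathcal B}$ are independent. Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, and let $U_i,V_i$ be the standardized coordinates of $y$ and $y-X\beta_{\mathcal B}$. Their squared correlation is $1-\rho_i^2$, where $\rho_i^2=(k/s)r^2/(\gamma_i+r^2)$. Since $U_i+V_i$ and $U_i-V_i$ are independent,

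$$\iota-I_k=\tfrac12\sum_i(U_i^2-V_i^2)\overset{d}{=}\sum_i\rho_iZ_iZ_i'$$

with independent standard Gaussians $Z_i,Z_i'$. For $0\le\theta\le1$, Bernoulli's inequality gives

$$\mathbb E\exp\{\theta(\iota-I_k)\}=\prod_i(1-\theta^2\rho_i^2)^{-1/2}\le\prod_i(1-\rho_i^2)^{-\theta^2/2}=\exp(\theta^2I_k).$$

Taking $\theta=\chi/8$ shows that $\iota\le I_k+x$, except with probability $m^{-\chi^2k/64}$.

When all three bounds hold, $\mathcal L_{\mathcal B}/\mathcal L\le m^{-k}\exp(I_k+3x)\le\exp(-x)$. Thus $\mathbb E[\mathcal L_{\mathcal B}/\mathcal L]\le4m^{-\chi^2k/64}$.

Let $\beta'$ be a draw from the posterior, and fix $\alpha>0$. Summing over $\mathcal B$ gives

$$P[\beta^\top\beta'\ge\alpha r^2]\le4\cdot2^sm^{-\chi^2\alpha s/64}\to0 .$$

Since $0\le\beta^\top\beta'\le r^2$, the matrix $\Pi=\mathbb E[\beta\beta^\top\mid X,y]$ satisfies $\mathbb E\|\Pi\|_F^2=\mathbb E(\beta^\top\beta')^2=o(r^4)$.

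Any estimator $\tilde\beta$ is a multiple of a data-dependent unit vector $w$, so $\|\tilde\beta-\beta\|_2^2\ge r^2-(w^\top\beta)^2$. Moreover, $\mathbb E(w^\top\beta)^2\le\mathbb E\|\Pi\|_F=o(r^2)$, uniformly over estimators. Markov's inequality completes the proof. ∎

*Proof of Proposition 4.2.* The pre-sample values are known, so their contribution can be subtracted from $y$. The remaining error is $R^{-1}u$, where $R=\sum_j\pi_jZ^j$ and $Z$ is the $n\times n$ lower shift matrix. We apply Lemma 6.2 with $\Gamma^{-1}=R^\top R/\sigma_u^2$, and write

$$\mathcal D(r)=\log\det(I_n+r^2\Gamma^{-1})=\log\det(I_n+r^2RR^\top/\sigma_u^2).$$

(a) Since $\|R\|_F^2\le n\|\pi\|_2^2$, we have $\mathcal D(\alpha r_\phi)\le2\alpha^2d_0$. Thus $\alpha r_\phi$ is a lower rate for every $\alpha\in(0,1)$, and hence so is $r_\phi$.

(b) Let $\varrho=1-1/(2M)$. Take $\pi_j=\varrho^j$ for $j<M$, and $\pi_j=0$ otherwise. Every root of $\sum_j\pi_jz^j$ has modulus $1/\varrho>1$, so the model is stationary. The $M$ non-zero coefficients lie in $[1/2,1]$. Hence $M_\pi\le M$ and $M/4\le\|\pi\|_2^2\le M$.

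Put $D=I_n-\varrho Z$. Then $\det D=1$ and $D+D^\top\succeq0$. Also, $DR=I_n-\varrho^MZ^M$ has operator norm at most $2$. With $x=r/\sigma_u$, monotonicity of the determinant on positive semi-definite matrices [8, Section 7.7] gives

$$\det(I_n+x^2RR^\top)\le\det(DD^\top+4x^2I_n)\le\det(D+2xI_n)^2=(1+2x)^{2n}.$$

For $r=\sigma_ud_0/(4n)$, this yields $\mathcal D(r)\le d_0$, so $r$ is a lower rate. The first claim follows, because

$$\frac r{r_\phi}=\frac14\sqrt{\frac{d_0\|\pi\|_2^2}{2n}}\ge\frac{\sqrt H}{12}.$$

For the second claim, suppose $i\ge M$ and $0\le i-j\le M/2$. Then $(RR^\top)_{ij}$ is a sum of at least $M/2$ terms, each at least $1/4$. As $n\ge2M$, there are at least $nM/4$ such pairs. Thus $\|RR^\top\|_F^2\ge nM^3/256$, while $\|RR^\top\|_2\le M^2$.

The eigenvalues $x_i$ of $r_\phi^2RR^\top/\sigma_u^2$ therefore satisfy

$$\sum_ix_i\le2d_0,\qquad\max_ix_i\le8H,\qquad\sum_ix_i^2\ge d_0H/64 .$$

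Using $\log(1+x)\le x-x^2/\{2(1+x)\}$ for $x\ge0$, we find

$$\mathcal D(r_\phi)\le2d_0-\frac{d_0H}{128(1+8H)}.$$

If $\liminf H>0$, this is eventually at most $2(1-\zeta')d_0$ for a fixed $\zeta'\in(0,1)$. Since $\mathcal D$ is concave in $r^2$ and vanishes at zero, $\mathcal D(\sqrt{1+\zeta'}\,r_\phi)\le2(1-\zeta'^2)d_0$. Lemma 6.2 completes the proof. ∎

*Proof of Corollary 4.1.* Since $q=O(d_0)$ and $d\sim d_0$, we have $\delta^2\asymp H$. If $H\to0$, then Proposition 4.1 and (11), with $K_u=2\sigma_u$, give (12) for every $L>1$. If $H$ stays below a small constant, Corollary 3.1 gives (12) for a finite $L$.

Conversely, suppose $H$ does not tend to zero, or is unbounded. Apply Proposition 4.2(b) along a subsequence on which $H$ is bounded away from zero, or tends to infinity, respectively. The model used there is stationary and known to the estimator, which proves the final assertion. ∎
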